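\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\eop}{\hfill$\Box$\par\medskip}

\begin{document}

\title{A One-Coordinate Proof of a Finite de Finetti Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an exchangeable binary vector of length $n$, the law of the first
$k\leq n$ coordinates is within $k(k-1)/(n-k+1)$, in relative entropy,
of a mixture of product distributions whose mixing measure does not
depend on $k$. This known estimate implies the finite de Finetti theorem
of Gavalakis and Kontoyiannis. We derive it in a few lines, using only
the definition of exchangeability, the product rule for probabilities,
and the inequality $\log t\leq t-1$.
\end{abstract}

\section{Introduction}

Random variables $X_1,\ldots,X_n$ are called {\em exchangeable} when
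reordering them does not alter their joint law. By de Finetti's
theorem~\cite{definetti}, an infinite binary sequence whose initial
segments are all exchangeable is a mixture of independent and
identically distributed Bernoulli sequences.

For a finite vector, the conclusion survives in approximate form
if only the first $k$ of the $n$ coordinates are observed and $k/n$ is
small. The error was estimated in total variation by
Diaconis~\cite{diaconis} and by Diaconis and Freedman~\cite{DF}, and in
relative entropy by Gavalakis and Kontoyiannis~\cite{GK}.

This note gives a short, self-contained proof of the last of these
results. Let $P_p$ be the probability mass function (p.m.f.) on
$\{0,1\}$ with $P_p(1)=p$, and let $P_p^k$ be its $k$-fold product.
The relative entropy between two p.m.f.s is
$D(P\|Q)=\sum_{x:P(x)>0}P(x)\log[P(x)/Q(x)]$, with natural logarithms.

\medskip
\noindent
{\bf Theorem.}
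{\em Suppose $X_1,\ldots,X_n$, $n\geq2$, are exchangeable and take values
in $\{0,1\}$. Let $\mu$ be the law of $\hat p=(X_1+\cdots+X_n)/n$,
let $Q_k$ be the p.m.f.\ of $(X_1,\ldots,X_k)$, and put
$M_{k,\mu}=\int P_p^k\,d\mu(p)$. Then, for all $1\leq k\leq n$,}
\begin{equation}
\label{eq:main}
D(Q_k\|M_{k,\mu})\leq\frac{k(k-1)}{n-k+1}.
\end{equation}

Since $5\log 2>1$, the right-hand side is at most $5k^2(\log n)/(n-k)$,
read as $+\infty$ when $k=n$. So \eqref{eq:main} contains the theorem
of~\cite{GK} in full, with the same mixing measure.

Our contribution is the proof, as better bounds than \eqref{eq:main} are
already available. Gavalakis, Johnson and
Kontoyiannis~\cite[Theorem~7.1]{GJK} obtain half of its right-hand side
for arbitrary alphabets, and the optimal order $k^2/n^2$ for a fixed
finite alphabet and $k=o(n)$ is deduced in~\cite{JGK} from a sampling
inequality of Stam~\cite{stam}. Further information-theoretic approaches
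use the method of types~\cite{GK2}, or the chain rule for mutual
information with a mixing measure that depends on $k$~\cite{BGK}.

The simplest earlier proof known to us, and the closest to ours, is the
collision argument of Freedman~\cite{freedman}, adapted to relative
entropy by Song, Attiah and Yu~\cite{SAY}; see
also~\cite[Theorem~7.2]{GJK}. There one introduces independent uniform
indices $W_1,\ldots,W_k$, identifies $M_{k,\mu}$ as the law of
$(X_{W_1},\ldots,X_{W_k})$, and counts the index vectors without
repetitions, to get
\begin{equation}
\label{eq:freedman}
Q_k\leq\frac{n^k(n-k)!}{n!}\,M_{k,\mu}.
\end{equation}
An estimate of this ratio of factorials then bounds the relative entropy.
We take from these works the idea of comparing $Q_k$ and $M_{k,\mu}$
pointwise, but we make the comparison for a single coordinate and leave
the rest to the product rule. This removes the auxiliary indices, the
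resampling representation of the mixture, the counting and the
factorials. The collision argument is itself short, so the saving in
length is modest. The one-coordinate form has a further advantage,
explained in the closing remarks: for binary variables, choosing the
order of the coordinates reduces the constant in \eqref{eq:freedman}
to $n/(n-k+1)$.

\section{Proof of the finite de Finetti theorem}

Write $X_1^i=(X_1,\ldots,X_i)$ and $x_1^i=(x_1,\ldots,x_i)$, both empty
when $i=0$, and set
$$c_k=\frac{n}{n-k+1}.$$
The lemma says that, given $\hat p$ and the past, a symbol cannot be much
more likely than its overall frequency.

\medskip
\noindent
{\bf Lemma.}
{\em Let $1\leq i\leq k\leq n$ and $a\in\{0,1\}$. If the event
$B=\{\hat p=p,\,X_1^{i-1}=x_1^{i-1}\}$ has positive probability, then
$\PP(X_i=a\,|\,B)\leq c_kP_p(a)$.}

\medskip
\noindent
{\sc Proof.}
On $B$, exactly $nP_p(a)$ coordinates equal $a$. For $j\geq i$, swapping
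$X_i$ and $X_j$ changes neither the event $B$ nor the law of $X_1^n$.
Hence,
\begin{equation}
\label{eq:swap}
nP_p(a)=\sum_{j=1}^n\PP(X_j=a\,|\,B)
\geq\sum_{j=k}^n\PP(X_j=a\,|\,B)
=(n-k+1)\,\PP(X_i=a\,|\,B),
\end{equation}
as claimed.
\eop

To deduce the theorem, apply the product rule and then the lemma:
$$
\PP(\hat p=p,\,X_1^k=x_1^k)
=\mu(\{p\})\prod_{i=1}^k\PP(X_i=x_i\,|\,\hat p=p,\,X_1^{i-1}=x_1^{i-1})
\leq (c_k)^k\,\mu(\{p\})\,P_p^k(x_1^k).
$$
(If a conditioning event is null, the left-hand side is zero and the
bound is trivial.) Summing over $p\in\{0,1/n,\ldots,1\}$ gives
$Q_k\leq(c_k)^kM_{k,\mu}$. Every logarithm in the definition of
$D(Q_k\|M_{k,\mu})$ is therefore at most $k\log c_k$, and
$$
D(Q_k\|M_{k,\mu})\leq k\log c_k\leq k(c_k-1)=\frac{k(k-1)}{n-k+1}.
$$
This proves the theorem.
\eop

\noindent
{\bf Remarks.}
The proof applies unchanged to any finite or countable alphabet, with the
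empirical p.m.f.\ of $X_1^n$ in place of $P_{\hat p}$. Bounding the $i$th
factor using $c_i$ instead of $c_k$ recovers \eqref{eq:freedman} exactly.

In the binary case, keeping the terms dropped in \eqref{eq:swap} removes
the exponent from $(c_k)^k$. Although the theorem does not need this, the
argument is brief. We claim that, for all $1\leq k\leq n$, all $p$ and all
$x_1^k\in\{0,1\}^k$,
\begin{equation}
\label{eq:sharp}
\PP(\hat p=p,\,X_1^k=x_1^k)\leq c_k\,\mu(\{p\})\,P_p^k(x_1^k).
\end{equation}
The case $k=1$ was proved above, and we proceed by induction. Let
$k\geq2$, and let $s_a$ be the number of occurrences of $a$ in $x_1^k$.
Since $(s_0-1)+(s_1-1)=k-2$, some symbol $a$ satisfies
$$s_a-1\geq(k-2)P_p(a).$$
In particular $s_a\geq1$. Both sides of \eqref{eq:sharp} are invariant
under permutations of $x_1^k$, so we may assume that $x_k=a$. We may also
assume that $B=\{\hat p=p,\,X_1^{k-1}=x_1^{k-1}\}$ is not null. The terms
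with $j<k$ in \eqref{eq:swap}, taken with $i=k$, now add up to $s_a-1$.
This gives the familiar formula for a draw without replacement, also used
in~\cite{GK}, and hence the bound
$$
\PP(X_k=a\,|\,B)=\frac{nP_p(a)-(s_a-1)}{n-k+1}
\leq\frac{n-k+2}{n-k+1}\,P_p(a)=\frac{c_k}{c_{k-1}}\,P_p(a).
$$
Multiplying by the inductive bound
$\PP(B)\leq c_{k-1}\,\mu(\{p\})\,P_p^{k-1}(x_1^{k-1})$ proves
\eqref{eq:sharp}.

Summing \eqref{eq:sharp} over $p$ yields $Q_k\leq c_kM_{k,\mu}$, that is,
$Q_k-M_{k,\mu}\leq\frac{k-1}{n}Q_k$. Thus, for exchangeable binary
vectors and all $1\leq k\leq n$,
$$
D(Q_k\|M_{k,\mu})\leq\log\frac{n}{n-k+1}
\qquad\mbox{and}\qquad
\sum_{x\in\{0,1\}^k}|Q_k(x)-M_{k,\mu}(x)|\leq\frac{2(k-1)}{n}.
$$
The second bound has the order $k/n$ shown to be optimal in~\cite{DF}.
Pointwise bounds of this order are also known. For $k-1\leq n/2$,
\eqref{eq:sharp} follows, with the smaller constant $(1-1/n)^{-(k-1)}$,
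from the comparison of hypergeometric and binomial laws by D\"umbgen,
Samworth and Wellner~\cite[Theorem~2]{DSW}. The operator inequalities of
Ye, Bergh and Datta~\cite[Theorem~1]{YBD} give, for each $k$, a mixing
measure $\nu$ with $(1-2k/n)Q_k\leq M_{k,\nu}$.

\end{document}
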